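# Tight Bounds on the Length of Subsumption Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how long a proper subsumption chain of function free clauses can be when every clause has at most $v$ variables and $l$ literals. Over unrestricted signatures the maximum is shown to be exactly $\binom{v+l}{l}$. For a single predicate of any fixed arity $a\ge2$ it is $2^{\Theta(l)}$ when $l\le v$, and $\Theta(\min(l,v^a)/v)^v$ when $l\ge v$. When $v\ll l\ll v^a$ the base is found asymptotically: the maximum is $((e+o(1))\,l/v)^v$. In particular, the lower bound $2^{\sqrt v/2}$ of Arias and Khardon, for a ternary predicate and $v/2$ literals, is replaced by the optimal order $2^{\Theta(v)}$, and a binary predicate is enough. The results give the worst case convergence time of learners that refine a clause within a size bound.

## 1 Introduction

Many algorithms in Inductive Logic Programming search for a clause by moving up or down the subsumption order [4, 5]. Such a search traces a proper chain $C_1\prec C_2\prec\dots\prec C_N$, so the longest chain in the search space governs how many steps it can take. Without a size restriction there are infinite chains [4, 5]. This paper considers clauses with at most $v$ variables and $l$ literals.

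The closest earlier work is that of Arias and Khardon [1]. They proved that chains of fully inequated clauses with $t$ terms and $l$ literals have length at most $2t+l$, and that ordinary function free clauses behave very differently. With a predicate of arity $v$ they obtained chains of length $\binom vl$ [1, Theorem 3.10]. By encoding wide atoms as paths, they obtained chains of length $2^{\sqrt v/2}$ with a ternary predicate, $v$ variables and $v/2$ literals [1, Theorem 3.12]. Counting clauses gives only the upper bound $2^{O(v\log v)}$ in that setting. With arity $a$ and no limit on the literals, it gives $2^{O(v^a)}$.

We know of no later improvement of these bounds. The same order appears as containment of conjunctive queries [2] and as the homomorphism order of graphs and relational structures [3]. The classical results there, such as density and universality, put no limit on the size of the structures.

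Section 3 proves that no chain of function free clauses is longer than $\binom{v+l}{l}$, whatever the signature. The proof finds a variable that survives along the whole chain and turns it into a constant. The bound extends to clauses with function symbols. A variant of the construction in [1] shows that it is exact for all $v,l\ge1$.

Section 4 contains the main result. Let $L_a(v,l)$ be the maximum length for one predicate of fixed arity $a\ge2$. A short construction first gives $L_3(l,l)\ge2^l/(64l^2)$, which raises the bound $2^{\sqrt v/2}$ of [1] to $2^{v/2-O(\log v)}$. A second construction works for every $a\ge2$ and gives (Theorem 4.10)

$$
L_a(v,l)=\begin{cases}2^{\Theta(l)}&\text{if } l\le v,\\ \Theta(l/v)^v&\text{if } v\le l\le v^a,\\ \Theta(v^{a-1})^v&\text{if } l\ge v^a.\end{cases}
$$

If $l/v\to\infty$ and $l/v^a\to0$, then $L_a(v,l)=((e+o(1))\,l/v)^v$ (Theorem 4.11). In this range one predicate of fixed arity comes within a factor $2^{o(v)}$ of the optimum over all signatures. Arity 2 is the least possible, since a fixed unary signature has only finitely many inequivalent function free clauses. The exact base of the exponential remains open when $l=O(v)$ and when $l=\Omega(v^a)$.

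All three constructions use an idea from [1]: an atom is generalized by letting a fresh variable stand in for an old one, and identifying the two variables undoes the step. The path encoding of [1], which is the source of the square root, is not used.

## 2 Preliminaries

We use the standard notions of first order logic [4]. Predicates have positive arity. A *clause* is a finite, possibly empty, set of literals. It is *function free* if all its arguments are variables, and *flat* if they are variables or constants.

We write $C\preceq D$ if $C\theta\subseteq D$ for some substitution $\theta$, and $C\prec D$ if in addition $D\not\preceq C$. A *proper chain* of *length* $N$ is a sequence $C_1\prec\dots\prec C_N$. Thus $L_a(v,l)$ is the greatest length of a proper chain of function free clauses over one predicate of arity $a$, each with at most $v$ variables and $l$ literals. Our upper bounds allow literals of both signs, and our constructions use only positive ones.

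We write $[n]=\{1,\dots,n\}$. Logarithms are to base 2. Constants in asymptotic notation may depend on $a$.

As in graph theory [3], a clause $C$ is *rigid* if $C\theta\subseteq C$ implies that $\theta$ fixes every variable of $C$. Rigidity gives a convenient test for properness.

**Lemma 2.1** *Let $C$ be rigid and let $C\theta\subseteq D$, where $\theta$ identifies two distinct variables of $C$. Then $C\prec D$.*

**Proof:** If $D\sigma\subseteq C$, then $C\theta\sigma\subseteq C$, and $\theta\sigma$ identifies two variables of $C$. This contradicts rigidity. ■

## 3 On Chains over Arbitrary Signatures

In this section the signature is unrestricted. In particular, fresh constants may be introduced in proofs.

### 3.1 Proper Chains Obey a Binomial Bound

Let $F$ be a ground flat clause. An *$(F,v,l)$-chain* is a proper chain $F=C_0\prec C_1\prec\dots\prec C_n$ of flat clauses in which each $C_i$ has at most $v$ variables and $|C_i\setminus F|\le l$. A ground literal of one clause belongs to all later clauses, so $F\subseteq C_i$ for every $i$.

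The key step is that a chain which gains no ground literal can spare a variable.

**Lemma 3.1** *Let $v\ge1$. If an $(F,v,l)$-chain has no ground literal outside $F$, then there is an $(F,v-1,l)$-chain of the same length.*

**Proof:** We may assume $n\ge1$. Choose $\theta_i$ with $C_i\theta_i\subseteq C_{i+1}$ for $1\le i<n$, and put $\sigma=\theta_1\cdots\theta_{n-1}$. Then $C_1\sigma\subseteq C_n$. If $C_1\sigma$ were ground it would be contained in $F$, contradicting $F\prec C_1$. Hence $y_1\sigma$ is a variable for some variable $y_1$ of $C_1$. Put $y_{i+1}=y_i\theta_i$. Substitutions fix constants, so every $y_i$ is a variable, and it occurs in $C_i$.

Let $b$ be a fresh constant and put $C_i'=C_i\{y_i\mapsto b\}$. This clause has at most $v-1$ variables and at most $l$ literals outside $F$. We have $F\prec C_1'$, because $F\subseteq C'_1$ and $b$ occurs in $C_1'$ but not in $F$. Since $y_i\theta_i=y_{i+1}$, the substitution $\theta_i\{y_{i+1}\mapsto b\}$ maps $C_i'$ into $C_{i+1}'$.

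Suppose that $C_{i+1}'\tau\subseteq C_i'$. Replace $b$ by $y_i$ in the values of $\tau$, and also map $y_{i+1}$ to $y_i$. The resulting substitution maps $C_{i+1}$ into $C_i$, which is impossible. So $F\prec C_1'\prec\dots\prec C_n'$. ■

**Lemma 3.2** *Every $(F,v,l)$-chain has length at most $\binom{v+l+1}{l}$.*

**Proof:** We use induction on $v+l$, for all $F$ at once. If $l=0$ the length is 1. If $v=0$ each step adds a literal, so the length is at most $l+1$.

Let $v,l\ge1$, and let $C_j$ be the last clause with no ground literal outside $F$. Lemma 3.1 applies to $C_0,\dots,C_j$, so by induction $j+1\le\binom{v+l}{l}$.

If $j<n$, choose a ground literal $g\in C_{j+1}\setminus F$ and put $F'=F\cup\{g\}$. Since $F'\subseteq C_{j+1}$, the sequence $F',C_{j+2},\dots,C_n$ is an $(F',v,l-1)$-chain of length $n-j$. Hence $n-j\le\binom{v+l}{l-1}$, and this is also true if $j=n$. Adding the two bounds completes the induction. ■

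**Theorem 3.3** *Let $v\geq1$. Over any signature, a proper chain of function free clauses with at most $v$ variables and $l$ literals has length at most $\binom{v+l}{l}$. For flat clauses the length is at most $\binom{v+l+1}{l}$.*

**Proof:** Replacing the first clause by the empty clause gives an $(\emptyset,v,l)$-chain, and Lemma 3.2 gives the second claim. Function free clauses have no ground literals, so for them we can apply Lemma 3.1 first. ■

Flattening [6] extends the bound to arbitrary terms.

**Corollary 3.4** *A proper chain of arbitrary clauses with at most $t\ge1$ distinct terms, subterms included, and at most $l$ literals has length at most $\binom{2t+l}{t}\le2^{2t+l}$.*

**Proof:** Given $C$, take a variable $x_s$ for each of its terms $s$, and replace each argument $s$ of a literal by $x_s$. For each term $s=f(s_1,\dots,s_k)$ with $k\ge0$, add the atom $p_f(x_{s_1},\dots,x_{s_k},x_s)$, where $p_f$ is a new predicate. The result $C^*$ is function free, with at most $t$ variables and $t+l$ literals.

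If $C\theta\subseteq D$, then $x_s\mapsto x_{s\theta}$ maps $C^*$ into $D^*$. Conversely, suppose that $x_s\mapsto x_{h(s)}$ maps $C^*$ into $D^*$. The new atoms force $h(f(s_1,\dots,s_k))=f(h(s_1),\dots,h(s_k))$. So $h$ is induced by a substitution, and $C\preceq D$. Now apply Theorem 3.3 to the clauses $C^*$. ■

### 3.2 Predicates of Large Arity Attain the Bound

The next construction is a variant of the one in [1, Section 3.2], with enough argument positions that they never run out. Let $v,l\ge1$. We use variables $x_1,\dots,x_v$ and predicates $p_0,\dots,p_{l-1}$. Their argument positions are named $0$ and $(i,j)$, for $2\le i\le v$ and $0\le j<l$.

Let $s=(s_1,\dots,s_k)$ be a string over $\{0,\dots,l-1\}$ with $1\le k\le v$. The atom $A(s)$ has predicate $p_{s_1}$. It has $x_i$ in position $(i,s_i)$ for $2\le i\le k$, and $x_1$ in all other positions. For each vector $d$ of $v$ nonnegative integers with sum at most $l$, put

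$$C_d=\{A(d_1,\dots,d_{k-1},j) : 1\le k\le v,\ 0\le j<d_k\}.$$

There are $\binom{v+l}{l}$ such vectors, and $|C_d|\le l$.

**Example 3.1** *For $v=l=2$, writing $x,y$ for $x_1,x_2$, the lexicographic order of the vectors gives*

$$
\begin{aligned}
\emptyset&\prec\{p_0(x,y,x)\}\prec\{p_0(x,y,x),p_0(x,x,y)\}\prec\{p_0(x,x,x)\}\\
&\prec\{p_0(x,x,x),p_1(x,y,x)\}\prec\{p_0(x,x,x),p_1(x,x,x)\}.
\end{aligned}
$$

**Lemma 3.5** *If $d$ precedes $d'$ lexicographically, then $C_d\prec C_{d'}$.*

**Proof:** Let $k$ be the first index with $d_k\ne d_k'$, and put $s=(d_1,\dots,d_k)$. Then $A(s)\in C_{d'}$. Map $x_i$ to $x_1$ for all $i>k$. The atoms of $C_d$ whose strings have length at most $k$ are unchanged and lie in $C_{d'}$. The others become $A(s)$. So $C_d\preceq C_{d'}$.

Suppose that $A(s)\theta=A(s')$. The predicate gives $s_1=s_1'$, and position 0 gives $x_1\theta=x_1$. For $2\le i\le|s'|$, position $(i,s_i')$ of $A(s')$ does not hold $x_1$, so neither does that position of $A(s)$. Thus $i\le k$ and $s_i=s_i'$, and $s'$ is a prefix of $s$. No atom of $C_d$ comes from a prefix of $d$. Hence $C_{d'}\not\preceq C_d$. ■

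Together with Theorem 3.3 this gives:

**Theorem 3.6** *For all $v,l\ge1$, the maximum over all signatures of the length of a proper chain of function free clauses with at most $v$ variables and $l$ literals is exactly $\binom{v+l}{l}$.*

## 4 On Chains with Fixed Arity

The clauses of Section 3.2 form a counter in which each atom records all the earlier digits. With fixed arity there is no room for this. We instead place the digits along a path. When a digit increases, the rest of the path is folded onto variables that stay in the clause.

### 4.1 A Ternary Predicate Gives Almost $2^l$ Clauses

Fix integers $D\ge2$ and $m\ge1$, and let

$$B=\{p(z,z,y_j):j\in[D]\}\cup\{p(y_j,y_{j+1},z):j\in[D-1]\}\cup\{p(y_D,x_0,z)\}.$$

For each string $s=(s_1,\dots,s_k)$ over $[D]$ with sum $m$, put

$$E_s=B\cup\{p(x_{i-1},x_i,y_{s_i}):i\in[k]\}\cup\{p(x_{i-1},z,y_j):i\in[k],\ 1\le j<s_i\}.$$

This clause has $2D+m$ literals and $D+2+k\le2D+m$ variables.

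**Lemma 4.1** *If $s$ precedes $s'$ lexicographically, then $E_s\prec E_{s'}$.*

**Proof:** We first show that $E_s$ is rigid. Let $E_s\theta\subseteq E_s$. Only the atoms $p(z,z,y_j)$ have equal first and second arguments, so $\theta$ fixes $z$. The atoms with third argument $z$ form the directed path $y_1,\dots,y_D,x_0$. This path is mapped into itself, so its variables are fixed. Finally, $p(x_{i-1},x_i,y_{s_i})$ is the only atom with first argument $x_{i-1}$ and third argument $y_{s_i}$. By induction every $x_i$ is fixed.

The two strings have the same sum, so neither is a prefix of the other. Let $i$ be the first index where they differ, and map $x_j$ to $z$ for all $j\ge i$. The atom $p(x_{i-1},x_i,y_{s_i})$ becomes $p(x_{i-1},z,y_{s_i})$, which lies in $E_{s'}$ because $s_i<s_i'$. Every other changed atom lands in $B$, and every unchanged atom lies in $E_{s'}$. Now apply Lemma 2.1. ■

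**Theorem 4.2** *For every $l\ge1$ we have $L_3(l,l)\ge2^l/(64l^2)$.*

**Proof:** Take $D=\lceil\log l\rceil+1$ and $m=l-2D$. Then $2^{m-2}\ge2^l/(64l^2)$, so the claim is trivial if $m<1$. Otherwise, strings of positive integers with sum $m$ correspond, through their partial sums, to the $2^{m-1}$ subsets of $[m-1]$. An entry exceeds $D$ only if the subset misses $D$ consecutive elements. This happens for a fraction at most $m2^{-D}\le1/2$ of the subsets. So Lemma 4.1 gives a chain of length at least $2^{m-2}$. ■

### 4.2 A Binary Predicate Suffices

To approach Theorem 3.3, almost every variable must carry a digit with many values. These values are themselves tuples of variables, and we cannot afford to reserve a constant fraction of the variables for them. We therefore draw the values from *pools* of doubling size, whose members also carry digits.

Fix an arity $a\ge2$ and an integer $J\ge2$, and put $q=2^{J-1}$. Let

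$$M=6+\sum_{j=1}^{J-1}(2^{j+3}+1)=16q+J-11,$$

so that $M+3\le17q$, and fix $n\ge M$. The *main variables* are written as the integers $1,\dots,n$.

**Pools and parent sets.** We define pools $W_0,\dots,W_J$, and a *parent set* $P_k$ for each $7\le k\le n$. Let $W_0=K_0=\{1\}$ and $W_1=\{2,3,4,5\}$. For $j\ge1$ the pool $W_j$ will have $2^{j+1}$ members. Its lower half is called $K_j$ and its upper half $Q_j$.

Divide $7,\dots,n$ into consecutive *phases* $1,\dots,J$. Phase $j<J$ has $2^{j+3}+1$ members, and phase $J$ is $M+1,\dots,n$. Within phase $j$ the parent sets alternate:

$$K_{j-1},\ Q_j,\ K_{j-1},\ Q_j,\ \dots$$

A phase $j<J$ thus ends with parent set $K_{j-1}$. Its members with parent set $K_{j-1}$, except the last one, form the pool $W_{j+1}$. The pools are disjoint subsets of $[M-1]$, and each lies entirely below the next.

Let $G$ be the undirected graph on $[n]$ that joins every member of $K_{j-1}$ to every member of $W_j$, for $1\le j\le J$. *Side 0* consists of 1 and the odd $k\ge7$. *Side 1* consists of the other main variables.

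**Example 4.1** *For $J=2$, phase 1 is $7,\dots,23$, with parent sets $\{1\},\{4,5\},\dots,\{4,5\},\{1\}$. Hence $W_2=\{7,9,\dots,21\}$. From 24 on, the parent sets alternate between $K_1=\{2,3\}$ and $Q_2=\{15,17,19,21\}$. The graph $G$ joins 1 to $W_1$, and joins 2 and 3 to $W_2$.*

**Lemma 4.3** *Every edge of $G$ joins opposite sides. Moreover, for $7\le k\le n$:*

1. *$P_k\subseteq[k-3]$, and $P_k$ lies in a single pool, on the same side as $k$.*
2. *If $k<n$, every member of $P_k$ is adjacent in $G$ to every member of $P_{k+1}$.*
3. *Every neighbor $u<k$ of $k$ in $G$ is adjacent to every member of $P_k$.*
4. *Every neighbor $u<k-1$ of $k-1$ in $G$ lies in the pool containing $P_k$, but not in $P_k$.*

**Proof:** The phases before the last have odd length, so phase $j$ starts on side $(j-1)\bmod2$. It follows that $W_j$ lies on side $j\bmod2$, which gives the claims about sides.

We have $P_7=\{1\}$, and the other parent sets of phase 1 lie in $[5]$. For $j\ge2$, the last two members of phase $j-1$ are above all of $W_j$ and $W_{j-1}$. This proves (1).

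Two consecutive parent sets are $K_{j-1}$ and $Q_j$ in some order, or $K_{j-1}$ and $K_j$ at a change of phase. This proves (2).

A variable $k\ge6$ has a smaller neighbor only if $k\in W_{j+1}$ for some $j\ge1$. In that case its smaller neighbors form $K_j$, while $P_k=K_{j-1}$ and $P_{k+1}=Q_j$. This proves (3), and applied to $k-1$ it proves (4). ■

**States.** Fix a linear order on each set $P_k^{a-1}$. A *state* is a sequence $d=(d_7,\dots,d_n)$ of *digits* $d_k\in P_k^{a-1}$. States are ordered lexicographically. Given a state, write $d_k=(\pi(k),\bar z_k)$, where $\bar z_k$ has length $a-2$ and is empty if $a=2$. The *rank* $r_k$ is the number of members of $P_k^{a-1}$ below $d_k$.

We call $\pi(k)$ the *parent* of $k$. The variables $1,\dots,6$ have no parent. The *ancestors* of $k$ are $k,\pi(k),\pi(\pi(k)),\dots$, and all but $k$ are *proper*. For $j\geq1$, a member of $W_{j+1}$ has its parent in $W_{j-1}$. Hence the proper ancestors of $k$ all lie in pools, and no two lie in the same pool. Their number is the *depth* $\delta(k)\le J+1$.

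**Tags.** Tags will restrict where a substitution can send a variable. Put $\chi(k)=k$ for $k\le M$, and $\chi(k)=M+1+(k\bmod3)$ for $k>M$. Since $\chi(k)\le17q<2^{J+4}$, we can write it with bits $\chi_1(k),\dots,\chi_{J+4}(k)$. Let

$$\Lambda=\{0,\dots,J+1\}\times[J+4]\times\{0,1\},\qquad m=|\Lambda|=2(J+2)(J+4)\le24q,$$

and, for a given state, let

$$\mu(k)=\{(\delta(u),i,\chi_i(u)) : u\text{ is an ancestor of }k,\ i\in[J+4]\}\subseteq\Lambda.$$

Then $|\mu(k)|\le m/2$, and $\mu(\pi(k))\subseteq\mu(k)$ for $k\geq7$.

**Lemma 4.4** *If $\mu(w)\subseteq\mu(k)$, then either $w$ is an ancestor of $k$, or $w,k>M$ and $w\equiv k\pmod3$.*

**Proof:** The triples with first entry $\delta(w)$ show that $k$ has an ancestor $u$ of that depth with $\chi(u)=\chi(w)$. If $u\ne w$, then $u,w>M$ and $u\equiv w\pmod3$. Such a $u$ lies in no pool, so $u=k$. ■

**The clauses.** Identify $\Lambda$ with $[m]$, and take further variables $h_1,\dots,h_{m+3}$, called *anchors*. If $u$ is on side 0 and $w$ on side 1, then both $\langle u,w;\bar z\rangle$ and $\langle w,u;\bar z\rangle$ denote the atom $p(u,w,\bar z)$. The clause $C_d$ of a state $d$ consists of:

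- the *anchor atoms* $p(h_i,h_{i+1},\dots,h_{i+1})$, for $i\in[m+2]$;
- the *tag atoms* $p(h_i,k,\dots,k)$, for $k\in[n]$ and $i\in[m]\setminus\mu(k)$;
- the *frame atoms* $\langle u,w;\bar z\rangle$, for each edge $uw$ of $G$ and each $\bar z\in[M]^{a-2}$;
- the *link atoms* $\langle k-1,k;\bar z_k\rangle$, for $7\le k\le n$;
- the *count atoms* $\langle k-1,u;\bar z\rangle$ *of digit* $k$, for $7\le k\le n$ and each $(u,\bar z)\in P_k^{a-1}$ below $d_k$.

Thus $C_d$ has $n+m+3$ variables, and

$$|C_d|\le M^a+2nm+\sum_{k=7}^n r_k.\tag{1}$$

Let $t_k=\langle k-1,\pi(k);\bar z_k\rangle$. This is the count atom that appears when digit $k$ is next increased. It is also the image of the $k$th link atom under $k\mapsto\pi(k)$. The next two lemmas show that no folding is possible in $C_d$ itself, and that adding $t_k$ lets all variables from $k$ on be folded away.

**Lemma 4.5** *Every clause $C_d$ is rigid.*

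**Proof:** Let $C_d\theta\subseteq C_d$. Form a directed graph with an arc from the first to the second argument of each atom. Then $\theta$ preserves arcs. The arcs are those of the path $h_1,\dots,h_{m+3}$, arcs from $h_1,\dots,h_m$ to main variables, and arcs from side 0 to side 1. A directed walk that meets a main variable has at most $m$ anchors followed by at most two main variables. So the anchor path is the only directed walk with $m+3$ vertices, and $\theta$ fixes every anchor.

A main variable $k$ receives arcs from at least $m/2\geq2$ anchors, while an anchor receives at most one arc. Therefore $k\theta$ is a main variable, and the tag atoms give $\mu(k\theta)\subseteq\mu(k)$. By Lemma 4.4, $\theta$ fixes $1,\dots,6$.

Suppose that $k\ge7$ is the least variable with $w=k\theta\ne k$. The image of the link atom $\langle k-1,k;\bar z_k\rangle$ is an atom $g\in C_d$. Its first two arguments are $k-1$ and $w$ in some order, and its remaining arguments are $\bar z_k$. So $g$ is a frame, link or count atom. Lemma 4.4 leaves two cases.

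*Case 1: $w$ is a proper ancestor of $k$.* Then $w\le k-3$, so $g$ is not a link atom. The only proper ancestor of $k$ in the pool containing $P_k$ is $\pi(k)$, and it lies in $P_k$. By Lemma 4.3(4), $g$ is therefore not a frame atom. If $g$ is a count atom, it belongs to digit $k$, because the larger of its first two arguments is $k-1$. Then $w\in P_k$ and $(w,\bar z_k)$ is below $d_k$. But $w\in P_k$ forces $w=\pi(k)$, so $(w,\bar z_k)=d_k$, a contradiction.

*Case 2: $w,k>M$ and $w\equiv k\pmod3$.* Neither $k-1$ nor $w$ lies in a pool, so $g$ is a link atom. Since $w\ne k$, this means $w=k-2$, contradicting the congruence. ■

**Lemma 4.6** *If the state $d$ precedes the state $d'$, then $C_d\prec C_{d'}$.*

**Proof:** Parents and the atoms $t_i$ refer to $d$. Let $C^{(i)}$ consist of the atoms of $C_d$ with no main variable greater than $i$. Put $S_n=C_d$, and $S_i=C^{(i)}\cup\{t_{i+1}\}$ for $6\le i<n$. We claim that

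$$S_i\{i\mapsto\pi(i)\}\subseteq S_{i-1}\qquad(7\le i\le n).\tag{2}$$

The substitution preserves sides and leaves no main variable greater than $i-1$. Atoms of $S_i$ without $i$ already lie in $C^{(i-1)}$. The atoms containing $i$ are of four kinds.

- A tag atom of $i$ becomes a tag atom of $\pi(i)$, since $\mu(\pi(i))\subseteq\mu(i)$.
- A frame atom remains a frame atom. Its first two arguments still form an edge by Lemma 4.3(3), and its other arguments stay in $[M]$ since $\pi(i)<i$.
- The only link atom of $S_i$ containing $i$ is $\langle i-1,i;\bar z_i\rangle$, and it becomes $t_i$.
- The remaining atoms, present only if $i<n$, are $t_{i+1}$ and the count atoms of digit $i+1$. Each has the form $\langle i,u;\bar z\rangle$ with $(u,\bar z)\in P_{i+1}^{a-1}$. It becomes $\langle\pi(i),u;\bar z\rangle$, which is a frame atom by Lemma 4.3(2).

This proves (2).

Let $k$ be the first index with $d_k\ne d_k'$. Applying (2) for $i=n,n-1,\dots,k$ gives a substitution $\theta$ with $C_d\theta\subseteq C^{(k-1)}\cup\{t_k\}$. This substitution identifies $k$ and $\pi(k)$.

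Anchor and frame atoms do not depend on the state. The tag and link atoms of $C^{(k-1)}$ depend only on the digits before $k$. Its count atoms belong to digits at most $k$, and $d_k$ is below $d_k'$. Hence $C^{(k-1)}\subseteq C_{d'}$. Also $t_k$ is a count atom of $C_{d'}$. So $C_d\theta\subseteq C_{d'}$, and Lemmas 2.1 and 4.5 finish the proof. ■

### 4.3 The Upper and Lower Bounds Match

By Lemma 4.6 every set of states gives a proper chain. It remains to count the states whose clauses are small enough. Given $v\ge41q$, we always take $n=v-m-3$. Then $n\ge M$, and each $C_d$ has $v$ variables.

All parent sets have at most $2q$ members, and those of phase $J$ have at least $q$. The smaller parent sets of the early phases cost little:

**Lemma 4.7** $\prod_{k=7}^M|P_k|\ge q^{M-6}\,2^{-36q}$.

**Proof:** Phase $j<J$ has at most $9\cdot2^j$ members, each with $|P_k|\ge2^{j-1}=q\,2^{-(J-j)}$. Moreover, $\sum_{j<J}9(J-j)2^j\le9\cdot2^{J+1}=36q$. ■

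**Lemma 4.8** *For each $a\ge2$ there is a positive integer $\kappa$ such that, for every power of two $q\ge2$ and every $v\ge41q$,*

$$L_a(v,\kappa vq^{a-1})\ge q^{(a-1)v}\,2^{-\kappa q}.$$

**Proof:** Use all states. By (1), each clause has at most $v(17q)^{a-1}+48vq+v(2q)^{a-1}=O(vq^{a-1})$ literals. By Lemma 4.7 there are at least $q^{(a-1)(n-6)}2^{-36(a-1)q}$ states. Finally $n-6=v-(m+9)$, and $q^{m+9}=2^{O(\log^3q)}=2^{O(q)}$. ■

**Lemma 4.9** *For each $a\geq2$ and all $v,l\ge1$ we have $L_a(v,l)\ge2^{\Omega(\min(v,l))}$.*

**Proof:** Put $u=\lfloor\min(v,l)/(\kappa2^{a-1})\rfloor$. If $u\ge\max(82,4\kappa)$, then Lemma 4.8 with $q=2$ and $u$ variables gives $L_a(v,l)\ge2^{u-2\kappa}\ge2^{u/2}$. Otherwise $\min(v,l)$ is bounded by a constant, and the chain $\emptyset\prec\{p(x,\dots,x)\}$ suffices. ■

We can now prove the main theorem.

**Theorem 4.10** *For every $a\ge2$ there is a constant $c>0$ such that for all $v,l\ge1$:*

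1. *If $l\le v$, then $2^{cl}\le L_a(v,l)\le2^{(a+1)l}$.*
2. *If $v\le l\le v^a$, then $\max\{2^{cv},(c\,l/v)^v\}\le L_a(v,l)\le(2e\,l/v)^v$.*
3. *If $l\ge v^a$, then $(c\,v^{a-1})^v\le L_a(v,l)\le(3e\,v^{a-1})^v$.*

**Proof:** Theorem 3.3 gives

$$L_a(v,l)\le\binom{v+l}{v}\le\bigl(e(1+l/v)\bigr)^v,\tag{3}$$

which implies the upper bound in part 2. A clause with $l$ literals has at most $al$ variables, so $L_a(v,l)\le\binom{al+l}{l}\le2^{(a+1)l}$. A clause with $v$ variables has at most $2v^a$ literals, and (3) with $l=2v^a$ gives the upper bound in part 3.

The lower bounds $2^{cl}$ and $2^{cv}$ are Lemma 4.9. For the other lower bound in part 2, put $\rho=l/v\le v^{a-1}$. Let $q\ge2$ be the largest power of two with $41q\le v$ and $\kappa q^{a-1}\le\rho$. If there is none, then $\rho$ is bounded by a constant, and $(c\rho)^v\le1$ for small $c$. Otherwise, maximality gives $82q>v$ or $\kappa(2q)^{a-1}>\rho$. In both cases $q^{a-1}=\Omega(\rho)$. Since $q\le v$, Lemma 4.8 gives

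$$L_a(v,l)\ge(2^{-\kappa}q^{a-1})^v\ge(c\rho)^v.$$

The lower bound in part 3 is the case $l=v^a$ of part 2. ■

In the interior of the middle range we can do better by letting the digits share the budget of literals unevenly.

**Theorem 4.11** *Fix $a\ge2$. If $v\to\infty$, $l/v\to\infty$ and $l/v^a\to0$, then*

$$L_a(v,l)=\bigl((e+o(1))\,l/v\bigr)^v=\binom{v+l}{l}\,2^{-o(v)}.$$

**Proof:** Put $\rho=l/v$. By (3), both equalities follow once we show that $\liminf L_a(v,l)^{1/v}/\rho\ge e$.

Fix $0<\varepsilon<1$. The probability density $f(y)=e^{-y}/(1-e^{-T})$ on $[0,T)$ has mean $1-T/(e^T-1)$. Fix $T\ge1$ so large that $e^{-T}<\varepsilon$ and this mean lies in $(1-\varepsilon,1)$.

Let $q$ be the least power of two with $q^{a-1}\ge T\rho$. Then $q^{a-1}=O(\rho)$, $q\to\infty$ and $q=o(v)$, so the construction applies for large $v$. Phase $J$ has $N=n-M=v-o(v)$ members. Put $\lambda=(1-\varepsilon)\rho$, and call a state *light* if $\sum_{k>M}r_k\le\lambda N$. By (1), the clause of a light state has at most

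$$M^a+M(2q)^{a-1}+2nm+\lambda N\le O(q\rho)+O(v\log^2\rho)+(1-\varepsilon)l$$

literals. The first two terms on the right are $o(l)$, so the total is at most $l$ for large $v$.

To count light states, consider

$$V=\Bigl\{y\in[0,T)^N:(1-\varepsilon)N\le\sum_i y_i\le N\Bigr\}.$$

By the law of large numbers, a vector of $N$ independent samples from $f$ lies in $V$ with probability at least $1/2$ once $N$ is large. On $V$ its density is at most $((1-\varepsilon)e^{1-\varepsilon})^{-N}$. Hence

$$\operatorname{vol}(V)\ge\tfrac12\bigl((1-\varepsilon)e^{1-\varepsilon}\bigr)^N.$$

Round a point of $\lambda V$ down in each coordinate. The result is a vector of nonnegative integers with sum at most $\lambda N$, whose entries are less than $T\lambda\le q^{a-1}$. It is therefore a possible vector of ranks for phase $J$ of a light state. Each integer vector arises from a set of volume at most 1, so there are at least $\lambda^N\operatorname{vol}(V)$ such rank vectors.

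The earlier digits are unrestricted. By Lemma 4.7 they can be chosen in at least $\rho^{M-6}2^{-36(a-1)q}$ ways. Thus

$$L_a(v,l)\ge\tfrac12\,\rho^{\,v-m-9}\,2^{-36(a-1)q}\,\bigl((1-\varepsilon)^2e^{1-\varepsilon}\bigr)^N.$$

Here $\rho^{m+9}=2^{O(\log^3v)}$, $q=o(v)$ and $N/v\to1$. So $\liminf L_a(v,l)^{1/v}/\rho\ge(1-\varepsilon)^2e^{1-\varepsilon}$. Letting $\varepsilon\to0$ completes the proof. ■

### 4.4 Consequences for Learning

Consider a search that repeatedly makes a proper generalization, or repeatedly makes a proper specialization, among function free clauses with at most $v$ variables and $l$ literals. By Theorem 3.3 it stops after fewer than $\binom{v+l}{l}$ steps. This number is polynomial whenever one of $v$ and $l$ is constant, regardless of the number and arity of the predicates. On the other hand, every step of a longest chain is minimal within the class. So with one binary predicate and $l=v$, a search by minimal steps can take $2^{\Omega(v)}$ steps.

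The bounds also give the exact worst case of a standard learner that uses equivalence queries. The target is a clause $C$, and an example clause $E$ is positive if $C\preceq E$. The learner starts by rejecting every example. From then on it proposes a reduced form of Plotkin's least general generalization [5] of the counterexamples received. This learner is known to be slow when its hypotheses grow large. It can be slow even when they stay small.

**Corollary 4.12** *Consider the runs of this learner in which the target, the counterexamples and the hypothesis clauses are function free, use one predicate of arity $a\ge2$, and have at most $v$ variables and $l$ literals. The largest number of counterexamples in such a run is exactly $L_a(v,l)$.*

**Proof:** The target subsumes every hypothesis clause, so all counterexamples are positive. Each one after the first properly generalizes the hypothesis clause, and so there are at most $L_a(v,l)$ of them.

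Conversely, take a longest chain $C_1\prec\dots\prec C_N$ and the target $C_1$. Present $C_N,C_{N-1},\dots,C_1$ in this order. After $C_i$ is presented, the hypothesis is a reduced clause equivalent to $C_i$, so it respects the size bounds. If $i>1$ it does not subsume $C_{i-1}$, which is therefore a valid next counterexample. ■

## References

[1] M. Arias and R. Khardon. The subsumption lattice and query learning. Technical Report 2004-7, Department of Computer Science, Tufts University, 2004. Conference version in *Proceedings of the International Conference on Algorithmic Learning Theory*, 2004. Theorem numbers refer to the report.

[2] A. K. Chandra and P. M. Merlin. Optimal implementation of conjunctive queries in relational data bases. In *Proceedings of the 9th ACM Symposium on Theory of Computing*, pages 77–90, 1977.

[3] P. Hell and J. Nešetřil. *Graphs and Homomorphisms*. Oxford University Press, 2004.

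[4] S.-H. Nienhuys-Cheng and R. de Wolf. *Foundations of Inductive Logic Programming*. Springer-Verlag, 1997. LNAI 1228.

[5] G. D. Plotkin. A note on inductive generalization. *Machine Intelligence*, 5:153–163, 1970.

[6] C. Rouveirol. Flattening and saturation: two representation changes for generalization. *Machine Learning*, 14:219–232, 1994.
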